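# Counting the Large Steps of the Trace Ratio Iteration: A Data-Independent Bound, Tight in Order for d ≤ m/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative trace ratio procedure (ITR) maximizes $\mathrm{Tr}(V^TAV)/\mathrm{Tr}(V^TBV)$, with $B$ positive definite, over $m\times d$ matrices with orthonormal columns. It stops when $\|V^n-V^{n-1}\|_F<\varepsilon$. Wang et al. showed that these steps tend to zero if certain eigenvalues are distinct. We bound how many steps can be large. Suppose that each iterate is chosen, among the solutions of its subproblem, as close as possible to the previous one. Then, for $0<\varepsilon\le1$, at most $18\,m(m-1)\log_2(9/\varepsilon)$ steps of the entire infinite run have size $\varepsilon$ or more. The bound holds for all data and all starting points, and it involves no eigenvalue gap and no condition number. For $m\ge6$, $d\le m/2$ and $\varepsilon\le2^{-11}$, we construct instances on which each of the first $(m^2/64)\log_2(1/\varepsilon)$ steps exceeds $\varepsilon$. In this range, the worst-case number of iterations before the procedure stops is therefore $\Theta(m^2\log(1/\varepsilon))$ in exact arithmetic.

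## 1. Introduction

Linear Discriminant Analysis and other graph embedding methods [16] look for a subspace on which one scatter matrix is large and another is small. This leads to the trace ratio problem. Wang, Yan, Xu, Tang and Huang [15] solve it by a procedure, ITR, which alternates between evaluating the current ratio $\lambda_n$ and computing $d$ leading eigenvectors $V^n$ of $A-\lambda_nB$. Their main theorem states that $\lambda_n$ increases to the global optimum, that $\|V^n-V^{n-1}\|\to0$, and that the limit of $V^n$ is a maximizer. The proof assumes distinct eigenvalues and uses compactness, so it gives no rate.

The convergence of $\lambda_n$ has since been studied in detail. It is globally linear, with a rate that depends on the conditioning of $B$ [17], and it is always superlinear [18]. The subspaces converge locally quadratically if there is an eigenvalue gap at the optimum [3][17]. These estimates depend on the data or are asymptotic. They do not say how long the projection matrix, which is both the output of ITR and the subject of its stopping test, can keep moving on an arbitrary input.

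In this work, we answer that question. We resolve the freedom in each eigenvalue problem by staying as close as possible to the previous iterate, and we prove the following.

* For every input and $0<\varepsilon\le1$, at most $18\,m(m-1)\log_2(9/\varepsilon)$ steps have size at least $\varepsilon$. The whole sequence $V^n$ converges to a global maximizer (Theorem-1).
* For $m\ge6$, $d\le m/2$ and $\varepsilon\le2^{-11}$, this bound is attained up to an absolute constant factor, by consecutive steps at the beginning of a run (Theorem-2).
* For the same dimensions, $\Omega(m^2)$ steps of size at least $1$ can occur arbitrarily late, even if the condition number of $B$ is close to $1$ (Theorem-3). Thus no data-independent bound on the $n$-th step tends to zero, which is why we count steps.

Section 2 fixes the formulation, and Section 3 states the procedure. Section 4 proves the upper bound. Section 5 treats general constraints and discusses related work. Section 6 constructs the worst-case instances, and Section 7 concludes.

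## 2. Formulation: Trace Ratio Value vs. Projection Matrix

Let $A,B$ be real symmetric $m\times m$ matrices with $B\succ0$, and let $1\le d<m$. The problem is

$$\lambda^*=\max_{V^TV=I_d}J(V),\qquad J(V)=\frac{\mathrm{Tr}(V^TAV)}{\mathrm{Tr}(V^TBV)}.\tag{1}$$

In [15], $A$ and $B$ are the restrictions of $S_p$ and $S_p+S_l$ to the range of $S_p+S_l$, where $S_p,S_l\succeq0$ are the two scatter matrices. Hence $0\preceq A\preceq B$ there. Our upper bound does not need this relation, and our lower bounds respect it.

Put $H(\lambda)=A-\lambda B$ and $M=m(m-1)$. Let $\mathcal P(\lambda)$ be the set of rank-$d$ orthogonal projectors that maximize $\mathrm{Tr}(PH(\lambda))$. By Ky Fan's maximum principle, the range of such a projector consists of all eigenspaces above the $d$-th largest eigenvalue, together with any subspace of the required dimension in the eigenspace of that eigenvalue. We speak of a *tie* when $\mathcal P(\lambda)$ has more than one element.

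We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For rank-$d$ projectors with principal angles $\theta_1,\dots,\theta_d$, let

$$\mathrm{dist}(P,Q)=\|P-Q\|_F/\sqrt2=\Big(\sum_j\sin^2\theta_j\Big)^{1/2}.$$

Fix an orthonormal basis $V$ of the range of $P$. The minimum of $\|V-W\|_F^2$ over orthonormal bases $W$ of the range of $Q$ is $\sum_j(2-2\cos\theta_j)$. Therefore

$$\mathrm{dist}(P,Q)\le\min_W\|V-W\|_F\le\sqrt2\,\mathrm{dist}(P,Q).\tag{2}$$

## 3. The Iterative Procedure

**Algorithm 1.** ITR with nearest choices.

Take any $V^0$ with orthonormal columns, and put $P_0=V^0(V^0)^T$. For $n=1,2,\dots$:

1. Set $\lambda_n=J(V^{n-1})$.
2. Choose $P_n\in\mathcal P(\lambda_n)$ nearest to $P_{n-1}$.
3. Choose an orthonormal basis $V^n$ of the range of $P_n$ nearest to $V^{n-1}$ in the Frobenius norm.
4. Stop if $\|V^n-V^{n-1}\|_F<\varepsilon$.

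A *run* is the infinite sequence obtained by ignoring step 4. All computations are exact.

**Remarks.** Step 2 involves a choice only at a tie. It is then carried out by taking leading eigenvectors of the compression of $P_{n-1}$ to the tied eigenspace. Some rule for ties is necessary in general, as Section 6.3 shows.

The rule can be relaxed if $H(\lambda)$ has $m$ distinct eigenvalues for at least one real $\lambda$, which follows from the assumption in [15]. In that case our proofs also cover an arbitrary choice of $P_n\in\mathcal P(\lambda_n)$ while $\lambda_n<\lambda^*$, with $P_n=P_{n-1}$ once $\lambda_n=\lambda^*$. We call this the *relaxed rule*.

Step 3 is an orthogonal Procrustes problem and costs one $d\times d$ singular value decomposition. It replaces the reshaping step of [15], which determines the basis at best up to column signs. The choice of basis affects neither $\lambda_n$ nor $P_n$.

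## 4. Proof of Data-Independent Convergence

For $n\ge1$, define

$$b_n=\mathrm{Tr}(P_nB),\quad h_n=\mathrm{Tr}(P_nH(\lambda_n)),\quad \delta_n=\lambda_{n+1}-\lambda_n,\quad s_n=\mathrm{dist}(P_n,P_{n+1}).$$

### 4.1. Proof of the monotonic increase of $\lambda_n$

The first lemma is known. Monotone convergence is in [15], and the product inequality is Radzik's [13].

**Lemma-1.** We have $h_n=\delta_nb_n\ge0$ and $h_{n+1}b_{n+1}\le h_nb_n/4$. Moreover, $\lambda_n\uparrow\lambda^*$, and $\delta_n=0$ only if $\lambda_n=\lambda^*$.

*Proof.* The definition of $\lambda_{n+1}$ gives $h_n=\delta_nb_n$. Optimality of $P_n$ gives $h_n\ge\mathrm{Tr}(P_{n-1}H(\lambda_n))=0$ and

$$h_n\ge\mathrm{Tr}(P_{n+1}H(\lambda_n))=h_{n+1}+h_nb_{n+1}/b_n.$$

The product inequality follows from the inequality of arithmetic and geometric means. The $b_n$ are bounded away from zero, so $h_n\to0$. Finally, $h_n\ge(\lambda^*-\lambda_n)\mathrm{Tr}(P^*B)$ for an optimal projector $P^*$. ∎

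Call $n$ *active* if $\delta_n>0$, and then put $I_n=[\lambda_n,\lambda_{n+1}]$. The active indices form an initial segment of the positive integers, and $s_n=0$ for all other $n$. Each real number belongs to at most two intervals $I_n$.

### 4.2. Locating the rotation of the eigenspaces

We use the following facts on real symmetric pencils [11, Chapter II, §1 and Theorem 6.1]. Outside a finite set $\mathcal E\subset\mathbb C$, the matrix $H(z)$ is diagonalizable and has a constant number $p$ of distinct eigenvalues $\mu_k(z)$. These eigenvalues and their eigenprojections $\Pi_k(z)$ are locally holomorphic there, with constant multiplicities $m_k$. They can be labelled so as to be holomorphic near the whole real axis, including the real points of $\mathcal E$. For real $z$, the $\Pi_k(z)$ are mutually orthogonal real projectors with sum $I$. We call the $\mu_k$ *branches*.

Define

$$D(z)=\prod_{k=1}^p\prod_{l\ne k}\big(\mu_k(z)-\mu_l(z)\big)^{m_k}.$$

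This function is independent of the labelling, holomorphic and nonzero outside $\mathcal E$, and $O((1+|z|)^{m(p-1)})$. It is therefore a nonzero polynomial of degree at most $M$, and it is real on $\mathbb R$.

List its zeros in the open upper half-plane as $z_j=x_j+iy_j$, $1\le j\le N$, and its real zeros as $\xi_1,\dots,\xi_{N'}$, both with multiplicity. Then

$$2N+N'\le M.\tag{3}$$

**Lemma-2.** For every real $\lambda$,

$$\sum_{k=1}^p\|\Pi_k'(\lambda)\Pi_k(\lambda)\|_*\le\sum_{j=1}^N\frac{y_j}{(\lambda-x_j)^2+y_j^2}.\tag{4}$$

*Proof.* For a matrix $S$ with singular values $\sigma_l(S)$, put

$$\Phi(S)=\sum_l\log^+\sigma_l(S)=\max_{0\le l\le m}\log\|\wedge^lS\|.$$

The second expression shows that $\Phi(S(z))$ is subharmonic when $S(z)$ is holomorphic. Hence

$$u(z)=\sum_k\Phi(2\Pi_k(z)-I)$$

is single-valued and subharmonic outside $\mathcal E$. It tends to $0$ at every real point, since $2\Pi_k-I$ is orthogonal there.

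The matrix $2\Pi_k-I$ acts as $-I$ on a subspace of codimension $m_k$, so at most $m_k$ of its singular values exceed $1$. As $\|\Pi_k\|\ge1$, we get $\Phi(2\Pi_k-I)\le m_k\log(3\|\Pi_k\|)$. The formula $\Pi_k=\prod_{l\ne k}(H-\mu_lI)/(\mu_k-\mu_l)$ then gives

$$u(z)\le C\log(2+|z|)-\log|D(z)|,\tag{5}$$

with $C$ depending on the pencil.

On the upper half-plane, let

$$G(z)=\sum_{j=1}^N\log\left|\frac{z-\bar z_j}{z-z_j}\right|\ge0.$$

By (5), $u-G$ is bounded above near each point of $\mathcal E$ in that half-plane. It therefore extends subharmonically across these points [14, §3.6]. It has limit $0$ at every real point and is at most $O(\log|z|)$ at infinity. The Phragmén–Lindelöf principle [14, §2.3] says that a subharmonic function on a half-plane with nonpositive boundary values and growth $o(|z|)$ is nonpositive. Hence $u\le G$.

We now compare normal derivatives at $\lambda$. Put $S=2\Pi_k(\lambda)-I$ and $\Omega=\Pi_k'(\lambda)\Pi_k(\lambda)$. Differentiating $\Pi_k^2=\Pi_k$ gives $\Omega=(I-\Pi_k)\Omega\Pi_k$ and $S\Pi_k'=\Omega^T-\Omega$. Thus

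$$2\Pi_k(\lambda+iy)-I=S\big(I+2iy(\Omega^T-\Omega)\big)+O(y^2).$$

The matrix $i(\Omega^T-\Omega)$ is Hermitian, and its nonzero eigenvalues are plus and minus the nonzero singular values of $\Omega$. Since $S$ is orthogonal, as $y\downarrow0$ we obtain

$$u(\lambda+iy)=2y\sum_k\|\Pi_k'\Pi_k\|_*+O(y^2).$$

Direct expansion gives

$$G(\lambda+iy)=2y\sum_j\frac{y_j}{|\lambda-z_j|^2}+O(y^2).$$

Together with $u\le G$, these expansions prove (4). ∎

Define a measure on the real line by

$$\nu(\Gamma)=\frac12\sum_{j=1}^N\int_\Gamma\frac{y_j\,d\lambda}{(\lambda-x_j)^2+y_j^2}+\frac12\,\#\{l:\xi_l\in\Gamma\}.\tag{6}$$

**Lemma-3.** For $s<t$ and $P\in\mathcal P(s)$, there is $Q\in\mathcal P(t)$ with $\mathrm{dist}(P,Q)\le\nu([s,t])$. If all $m_k=1$, every $Q\in\mathcal P(t)$ satisfies this inequality.

*Proof.* We pass from $s$ to $t$ by jumps and by continuous transport.

*Jumps.* Call $x\in\mathbb R$ *shared* if at least two branches take the value of the $d$-th largest eigenvalue at $x$. Let $w\ge2$ be the sum of their multiplicities. Each such branch $k$ contributes a vanishing factor $(\mu_k-\mu_l)^{m_k}$ to $D$, so $\nu(\{x\})\ge w/2$. The difference of two members of $\mathcal P(x)$ has rank at most $w$ and norm at most $1$. Their distance is therefore at most $\sqrt{w/2}\le\nu(\{x\})$.

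*Transport.* Let $(a,b)$ contain no zero of $D$. Number the branches in decreasing order on $(a,b)$, and define $k_0$ by $\sum_{k<k_0}m_k<d\le\sum_{k\le k_0}m_k$. Call a rank-$d$ projector *adapted* at $\lambda\in[a,b]$ if it is the sum of $\sum_{k<k_0}\Pi_k(\lambda)$ and a projector onto a subspace of the range of $\Pi_{k_0}(\lambda)$. Adapted projectors belong to $\mathcal P(\lambda)$. If $a$ is not shared, every member of $\mathcal P(a)$ is adapted.

We use Kato's transport [11, Chapter II, §4.2]. Put $K=\sum_k\Pi_k'\Pi_k$. Differentiating $\sum_k\Pi_k=I$, $\Pi_k^2=\Pi_k$ and $\Pi_k\Pi_l=0$ for $k\ne l$ gives

$$K^T=-K,\qquad K\Pi_k-\Pi_kK=\Pi_k'.$$

The solution of $U'=KU$, $U(a)=I$, is thus orthogonal and satisfies $U(\lambda)\Pi_k(a)U(\lambda)^T=\Pi_k(\lambda)$. If $P(a)$ is adapted, then so is $P(\lambda)=U(\lambda)P(a)U(\lambda)^T$.

With $S=2P(\lambda)-I$, we have $P'=(KS-SK)/2$, so $\|P'\|_F\le\|K\|_F$. The nonzero singular values of a real skew-symmetric matrix occur in equal pairs, so $\|K\|_F\le\|K\|_*/\sqrt2$. Therefore

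$$\|P'\|_F/\sqrt2\le\tfrac12\|K\|_*\le\tfrac12\sum_k\|\Pi_k'\Pi_k\|_*.$$

By Lemma-2, $\mathrm{dist}(P(a),P(b))\le\nu((a,b))$.

Now cut $[s,t]$ at the real zeros of $D$. At the left end of each piece, jump to an adapted projector if that end is shared, and then transport to the right end. This reaches a member of $\mathcal P(t)$ at total cost at most $\nu([s,t))$.

Suppose that all $m_k=1$. If $t$ is not shared, then $\mathcal P(t)$ has one element. If $t$ is shared, a last jump reaches any prescribed $Q$ at cost at most $\nu(\{t\})$. ∎

Under step 2 of Algorithm 1, or under the relaxed rule, Lemma-3 and (3) give

$$s_n\le\nu(I_n)\ \text{ for active }n,\qquad \sum_{n\ge1}s_n\le\frac\pi2N+N'\le M.\tag{7}$$

### 4.3. Proof of the bound on the number of large steps

The second inequality in (7) would allow $M/\varepsilon$ steps of size $\varepsilon$. To obtain a logarithm, we must rule out that the iteration crosses a peak of the density in (6) by many increments of similar length. The next lemma does so, using the positivity of $B$.

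**Lemma-4.** Let $n<k$ be active indices with $\mathrm{dist}(P_n,P_k)\le1/2$. Then

$$\min(\delta_n,\delta_k)\le4\cdot2^{-(k-n)/2}\,(\lambda_{k+1}-\lambda_n).\tag{8}$$

*Proof.* Write $V=V^n$, $W=V^k$, $Z=V^TW$ and $\ell=\lambda_{k+1}-\lambda_n$. The singular values of $Z$ are the cosines of the principal angles, so $\|Z^{-1}\|\le2$.

The two subspaces are invariant: $H(\lambda_n)V=V\Lambda_n$ and $H(\lambda_k)W=W\Lambda_k$, where $\Lambda_n,\Lambda_k$ are symmetric with traces $h_n,h_k$. Hence

$$\Lambda_nZ-Z\Lambda_k=(\lambda_k-\lambda_n)V^TBW.$$

Multiply on the right by $Z^{-1}$ and take traces. The Cauchy–Schwarz inequality gives

$$h_n-h_k\le\ell\,\|B^{1/2}V\|_F\,\|B^{1/2}WZ^{-1}\|_F\le2\ell\sqrt{b_nb_k}.\tag{9}$$

Since $h_nb_n=h_n^2/\delta_n=\delta_nb_n^2$, Lemma-1 gives

$$h_k^2/\delta_k\le4^{-(k-n)}h_n^2/\delta_n,\qquad \delta_kb_k^2\le4^{-(k-n)}\delta_nb_n^2.\tag{10}$$

If $h_k\ge h_n/2$, the first inequality in (10) yields $\delta_n\le4^{1-(k-n)}\delta_k\le4^{1-(k-n)}\ell$, which implies (8).

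If $h_k<h_n/2$, then (9) yields $\delta_n\le4\ell\sqrt{b_k/b_n}$. Raising this to the fourth power and using the second inequality in (10), we get

$$\delta_n^3\delta_k\le256\cdot4^{-(k-n)}\ell^4.$$

This also implies (8). ∎

We can now prove the main result.

**Theorem-1.** Let $A$ be symmetric, $B\succ0$ and $1\le d<m$. In every run of Algorithm 1, $\lambda_n\uparrow\lambda^*$ and $V^n$ converges to a global maximizer of (1). For every $0<\varepsilon\le1$,

$$\#\{n\ge1:\ \|V^n-V^{n-1}\|_F\ge\varepsilon\}\le18\,m(m-1)\log_2(9/\varepsilon),\tag{11}$$

and the stopping test is passed within the same number of iterations. If $H(\lambda)$ has $m$ distinct eigenvalues for some real $\lambda$, these conclusions also hold under the relaxed rule.

*Proof.* By (2) and (7), $V^n$ is a Cauchy sequence. Its limit is a maximizer by Lemma-1.

Put $\tau=\varepsilon/\sqrt2$. By (2), it suffices to count the active $n$ with $s_n\ge\tau$, and to add one for the step from $V^0$ to $V^1$.

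*Step 1: blocks.* Let $\Sigma_n=s_1+\dots+s_n$, with $\Sigma_0=0$, and let

$$J_j=[x_j-y_j/\tau,\ x_j+y_j/\tau].$$

Mark an active index $n$ if either of the following holds:

* $\lfloor2\Sigma_n\rfloor>\lfloor2\Sigma_{n-1}\rfloor$;
* $I_n$ contains a real zero of $D$ or an endpoint of some $J_j$.

By (7) and (3), each condition marks at most $2M$ indices. The unmarked active indices thus form at most $4M+1$ maximal blocks of consecutive integers. The last block may be infinite.

For a block $\mathcal B$, let $I_{\mathcal B}=\bigcup_{n\in\mathcal B}I_n$. These bounded intervals are pairwise disjoint and contain no atom of $\nu$. For each $j$, the interval $I_{\mathcal B}$ either lies in $J_j$ or is disjoint from it. Also, $\sum_{n\in\mathcal B}s_n\le1/2$, so Lemma-4 applies to any two indices of a block.

*Step 2: removing the long increments.* Order the numbers $\delta_n$, $n\in\mathcal B$, decreasingly; this is possible because they are positive and summable. For $q\ge1$, two of the first $q+1$ have indices that differ by at least $q$. By (8), the $(q+1)$-th largest is at most $4\cdot2^{-q/2}|I_{\mathcal B}|$.

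Put

$$L=\lceil2\log_2(14/\tau^2)\rceil\le4\log_2(1/\varepsilon)+11.$$

Remove from each block the $L$ indices with the largest $\delta_n$, or all its indices if there are fewer. The remaining intervals of the block have total length at most

$$\sum_{q\ge L}4\cdot2^{-q/2}|I_{\mathcal B}|\le14\cdot2^{-L/2}|I_{\mathcal B}|\le\tau^2|I_{\mathcal B}|.\tag{12}$$

*Step 3: the remaining indices.* Let $\Gamma$ be the union of the remaining intervals of all blocks, and consider the $j$-th integral term in (6).

Its mass outside $J_j$ is $\arctan\tau\le\tau$. Its density is at most $1/(2y_j)$ everywhere. By Step 1 and (12),

$$|\Gamma\cap J_j|\le\tau^2|J_j|=2\tau y_j.$$

So this term gives $\Gamma$ mass at most $2\tau$. Since $\Gamma$ contains no atom, the sum of $s_n$ over the remaining indices is at most $\nu(\Gamma)\le2N\tau\le M\tau$. At most $M$ of these indices have $s_n\ge\tau$.

Since $M\ge2$, the left side of (11) is at most

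$$4M+(4M+1)L+M+1\le M\big(18\log_2(1/\varepsilon)+55\big).$$

The index at which the test is first passed exceeds this count by at most one. Both claims follow because $18\log_29>57$. ∎

By (2), the bound in (11) also applies to the number of $n$ with $\mathrm{dist}(P_{n-1},P_n)\ge\varepsilon$. In this form it holds for any choice of bases, including the reshaping of [15].

Theorem-1 can also be read as linear convergence after reordering. For $k\ge58M$, the $k$-th largest step of the run is at most $9\cdot2^{-k/(18M)}$.

## 5. Extension and Discussion

### 5.1. Extension to General Constraints

Consider the constraint $W^TCW=I$ with $C\succeq0$. Write $C=U\Lambda U^T$, keeping only the positive eigenvalues. The reduction in [15] substitutes $W=U\Lambda^{-1/2}V$ and then restricts $V$ to the range of the resulting denominator matrix. This produces a problem of the form (1) with $m\le\operatorname{rank}C$, and

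$$\|V^n-V^{n-1}\|_F^2=\mathrm{Tr}\big[(W^n-W^{n-1})^TC(W^n-W^{n-1})\big].$$

If $d<m$, Theorem-1 applies to this reduced problem.

For kernel methods, $C$ is the Gram matrix, and the expression above is the squared distance between successive bases in feature space. The bound then depends only on $\varepsilon$ and the number of samples. It is unaffected by the kernel, its width, or the conditioning of the Gram matrix.

### 5.2. Discussion

**Relationship with the work of Wang et al. [15].** First, their statement $\|V^n-V^{n-1}\|\to0$ says that the set in (11) is finite; Theorem-1 bounds its size uniformly over all inputs. Second, the nearest choices in Algorithm 1 replace their assumption of distinct eigenvalues. Third, the lower bounds in Section 6 apply to their algorithm unchanged, because they involve no ties and hold for all bases.

**Relationship with later convergence analyses.** ITR is Dinkelbach's method [6], or equivalently Newton's method for the sum of the $d$ largest eigenvalues of $H(\lambda)$ [9][12]. The closest work is that of Zhang, Liao and Ng.

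In [17] they prove that $\lambda^*-\lambda_n$ contracts by the factor $1-b_{\min}/b_{\max}$, where $b_{\min}$ and $b_{\max}$ are the sums of the $d$ smallest and $d$ largest eigenvalues of $B$. They also prove local quadratic convergence under a gap; see [3] for another proof. In [18] they prove superlinear convergence without a gap and characterize the possible limit points.

Beck and Sharon [1] give a further rate analysis, and [8][10] study large-scale variants. The local results describe the tail of a fixed run more precisely than (11) does. We know of no earlier bound on the steps of the projection matrix that is uniform in the data, and of no matching lower bound.

**Relationship with combinatorial fractional programming.** Data-independent bounds for Newton's method are known for linear ratios over $0/1$ vectors [4][13]. There the feasible set is finite and the method terminates. Here a run is generally infinite, and we use only the inequality in Lemma-1 from that theory.

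**Origin of the tools.** Comparing a subharmonic function with Green's functions and taking normal derivatives is a classical route to Bernstein inequalities. Lemma-2 is an analogue for eigenprojections of the inequalities for rational functions in [2]. The Sylvester identity in Lemma-4 is the one underlying the Davis–Kahan theorems [5]. The independence of the entries of an adjugate, used in Lemma-5 below, goes back to the theory of determinantal representations of plane curves [7].

## 6. Worst-Case Instances

Throughout this section, let

$$r=\left\lfloor\frac{m-d+1}2\right\rfloor\ge2,\qquad R=\frac{r(r+1)}2-1=\frac{(r-1)(r+2)}2.\tag{13}$$

If $m\ge6$ and $d\le m/2$, then $r\ge\max(2,m/4)$ and $R\ge r^2/2\ge m^2/32$.

We take two copies of an $r\times r$ pencil and couple them weakly. The coupling hardly changes $\lambda_n$, but it decides which combination of the two leading eigenvectors is selected.

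Replacing $A$ by $\alpha(A+\alpha'B)$ with $\alpha>0$ does not change the projectors of a run. Every instance below can therefore be normalized to satisfy $0\prec A\prec B$.

### 6.1. Construction of the instances

**Lemma-5.** There are real symmetric $r\times r$ matrices $X$ and $Y\preceq0$ with the following properties.

1. Near $t=0$, the largest eigenvalue of $Y+tX$ is simple and equals $\mu(t)=ct^2+O(t^3)$, with $c>0$.
2. Let $v(t)$ be its analytic unit eigenvector. As $E$ ranges over the real symmetric matrices, the functions $q_E(t)=v(t)^TEv(t)$ form a space with a basis $q_0,\dots,q_R$ such that
$$q_j(t)=t^{k_j}(1+O(t)),\qquad r(r-1)\ge k_0>k_1>\dots>k_R\ge0.$$

*Proof.* Consider three conditions on a pair $(X,Y)$:

* (a) $\chi(t,\mu)=\det(\mu I-Y-tX)$ is irreducible over $\mathbb C$;
* (b) $Y$ has distinct eigenvalues;
* (c) the matrices $(Y+tX)^k$, for $t\in\mathbb R$ and $0\le k<r$, span all symmetric matrices.

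Each condition fails on an algebraic set. For (a), this holds because the reducible ternary forms of degree $r$ form a Zariski closed set. For (c), it is a rank condition on the coefficients of the powers of $t$. We show that each of these algebraic sets is proper.

Take $Y=\mathrm{diag}(a_1,\dots,a_r)$ with distinct entries, so that (b) holds. If $X$ is the all-ones matrix, then $\chi=\omega(\mu)-t\omega'(\mu)$, where $\omega(\mu)=\prod_l(\mu-a_l)$. This polynomial is irreducible because $\omega$ and $\omega'$ are coprime.

For (c), let $X$ have ones next to the diagonal and zeros elsewhere, and let $f$ be a polynomial of degree less than $r$. The coefficient of $t^j$ in $f(Y+tX)$ vanishes beyond the $j$-th off-diagonals. Its $(l,l+j)$ entry is the divided difference $f[a_l,\dots,a_{l+j}]$, as one checks on monomials. These $r-j$ entries can be prescribed freely, because the values $f(a_l)$ can. Induction on $j$ gives (c).

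Hence some real pair satisfies all three conditions. They are preserved when multiples of $I$ are subtracted from $X$ and $Y$. We may thus assume that the largest eigenvalue of $Y$ is $0$, with unit eigenvector $v_0$, and that $v_0^TXv_0=0$. We have $Xv_0\ne0$, since otherwise $\mu$ would divide $\chi$. Second-order perturbation theory gives part 1, with $c=(Xv_0)^T(-Y)^+Xv_0>0$.

For a symmetric $E\ne0$, put $F_E(t,\mu)=\mathrm{Tr}[E\,\mathrm{adj}(\mu I-Y-tX)]$. Its degree is at most $r-1$. It is nonzero by (c), since for large $\mu$

$$F_E/\chi=\sum_{k\ge0}\mathrm{Tr}[E(Y+tX)^k]\,\mu^{-k-1}.$$

By (a), $F_E$ and $\chi$ have no common factor. By Bézout's theorem, their intersection multiplicity at $(0,0)$ is at most $r(r-1)$.

Since $\partial_\mu\chi(0,0)\ne0$, this multiplicity is the order of vanishing at $0$ of

$$F_E(t,\mu(t))=\partial_\mu\chi(t,\mu(t))\,q_E(t).$$

So $q_E$ vanishes to order at most $r(r-1)$. In particular, $E\mapsto q_E$ is injective, and its image has dimension $R+1$. Gaussian elimination on Taylor coefficients gives the required basis. ∎

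We use this pencil in two ways.

* **Model I:** $A_0=X$, $B_0=-Y$, $\beta=0$ and $t(\lambda)=1/\lambda$.
* **Model II:** $A_0=Y$, $B_0=X$, $\beta>\|X\|$ and $t(\lambda)=-\lambda$.

In both models, for small $t(\lambda)>0$, the largest eigenvalue $\varphi(\lambda)$ of $A_0-\lambda B_0$ is simple, lies in $(0,1)$, and has eigenvector $v(t(\lambda))$. In Model I, $\varphi(\lambda)=\lambda\mu(1/\lambda)$. In Model II, $\varphi(\lambda)=\mu(-\lambda)$.

For symmetric $E_1,E_2$ and $\eta>0$, define

$$A=\left[\begin{pmatrix}A_0+\eta E_1&\eta E_2\\ \eta E_2&A_0-\eta E_1\end{pmatrix}-(d-1)I_{2r}\right]\oplus I_{d-1}\oplus(-d\,I_{m-2r-d+1}),$$

$$B=(B_0\oplus B_0\oplus0)+(\beta+\eta)I_m\succ0.\tag{14}$$

For a unit vector $w\in\mathbb R^2$, let $Q(w,\lambda)$ be the projector onto the span of $w\otimes v(t(\lambda))$ and the $d-1$ coordinates of the summand $I_{d-1}$.

We have $\varphi'=-v^TB_0v$. So at $\eta=0$, the trace ratio of $Q(w,\lambda)$ is independent of $w$ and equals

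$$\Psi(\lambda)=\frac{\varphi-\lambda\varphi'}{d\beta-\varphi'}=\begin{cases}2\lambda+O(1)&\text{in Model I},\\ -c\lambda^2/(d\beta)+O(\lambda^3)&\text{in Model II}.\end{cases}\tag{15}$$

The denominator is positive for small $t>0$.

Choose $\bar\lambda_0$ with $t(\bar\lambda_0)>0$ small, and put $\bar\lambda_{n+1}=\Psi(\bar\lambda_n)$ and $t_n=t(\bar\lambda_n)$. By (15), the $t_n$ are positive and decrease to $0$. Finally, let

$$e(t)=q_{E_1}(t)+i\,q_{E_2}(t).$$

**Lemma-6.** Suppose that $e(t_n)\ne0$ for $1\le n\le n'$, and put

$$\vartheta_n=\arg e(t_n),\qquad w_n=(\cos(\vartheta_n/2),\ \sin(\vartheta_n/2))^T.$$

Start the iteration for (14) at $P_0=Q(w_0,\bar\lambda_0)$, where $w_0$ is any unit vector. For all small $\eta>0$, no tie occurs in the first $n'$ iterations. As $\eta\downarrow0$, we have $P_n\to Q(w_n,\bar\lambda_n)$ for $n\le n'$. In particular,

$$\lim_{\eta\downarrow0}s_n\ge\left|\sin\frac{\vartheta_{n+1}-\vartheta_n}2\right|\qquad(1\le n<n').\tag{16}$$

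*Proof.* We use induction on $n$. If $P_{n-1}$ has the stated limit, then $\lambda_n\to\bar\lambda_n$ by (15).

Disregard the multiple $-\lambda_n(\beta+\eta)I$ in $A-\lambda_nB$. Without the terms $\eta E_1,\eta E_2$, the first summand has the double largest eigenvalue $\varphi(\lambda_n)-d+1$, with eigenspace $\mathbb R^2\otimes v(t(\lambda_n))$. This eigenvalue stays separated from the rest of that summand as $\eta\downarrow0$. It lies above $-d$, and it lies below $1$ if $d\ge2$.

The compression of the perturbation to this eigenspace is

$$\eta\begin{pmatrix}\operatorname{Re}e&\operatorname{Im}e\\ \operatorname{Im}e&-\operatorname{Re}e\end{pmatrix},\qquad e=e(t(\lambda_n))\to e(t_n)\ne0.$$

The double eigenvalue therefore splits by $\pm\eta|e|+O(\eta^2)$, and the upper eigenvector tends, up to sign, to $w_n\otimes v(t_n)$. This completes the induction.

Inequality (16) follows from $|\langle w_n\otimes v(t_n),\,w_{n+1}\otimes v(t_{n+1})\rangle|\le|w_n^Tw_{n+1}|$. ∎

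### 6.2. Long runs before the stopping test is passed

**Theorem-2.** Assume (13), and let $0<\varepsilon\le2^{-11}$. There are matrices $0\prec A\prec B$ and a starting point such that, for any choice of bases,

$$\|V^n-V^{n-1}\|_F>\varepsilon\qquad\text{for all }1\le n\le R\big(\lfloor\log_2(1/\varepsilon)\rfloor-4\big).$$

No tie occurs in these iterations. If $m\ge6$ and $d\le m/2$, their number is at least $(m^2/64)\log_2(1/\varepsilon)$.

*Proof.* Put $L=\lfloor\log_2(1/\varepsilon)\rfloor-4$. Then $L\ge7$, $L\ge\frac12\log_2(1/\varepsilon)$ and $2^{-L}/16\ge\varepsilon$.

For $1\le j\le R$, define

$$g_j=k_{j-1}-k_j\ge1,\qquad \ell_j=\lceil L/g_j\rceil,\qquad n_j=1+2(\ell_1+\dots+\ell_{j-1})+\ell_j.$$

The integer intervals $[n_j-\ell_j,\ n_j+\ell_j-1]$ partition $\{1,\dots,\bar n\}$, where $\bar n=2\sum_j\ell_j$. Since $\sum_jg_j\le r(r-1)\le2R$, the Cauchy–Schwarz inequality gives $\sum_j1/g_j\ge R/2$. Hence $\bar n\ge RL$.

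*Step 1: a sequence whose argument keeps turning.* Put

$$\rho_j(n)=2^{g_j(n-n_j)},\qquad \zeta(n)=\sum_{j=0}^Ri^j\,\rho_1(n)\cdots\rho_j(n).$$

Fix $1\le n\le\bar n$. Choose $j\in\{0,\dots,R\}$ with $n_j\le n<n_{j+1}$, where $n_0=-\infty$ and $n_{R+1}=+\infty$. For $k\in\{n,n+1\}$, put

$$\alpha_k^+=\rho_{j+1}(k),\qquad \alpha_k^-=1/\rho_j(k),$$

with $\alpha_k^+=0$ if $j=R$ and $\alpha_k^-=0$ if $j=0$. These numbers lie in $[0,1]$, and they satisfy $\alpha_n^+\le\alpha_{n+1}^+/2$ and $\alpha_{n+1}^-\le\alpha_n^-/2$.

Let $\gamma=\alpha_{n+1}^++\alpha_n^-$. Then

$$2^{-L}\le\gamma\le2.$$

For the lower bound, the partition gives either $n-n_j\le\ell_j-1$ or $n_{j+1}-(n+1)\le\ell_{j+1}-1$, and $g_l(\ell_l-1)<L$ for every $l$.

We have $\rho_l(k)\le2^{-g_l\ell_l}\le2^{-L}$ for $l\ge j+2$, and likewise $1/\rho_l(k)\le2^{-L}$ for $l\le j-1$. Dividing $\zeta(k)$ by its $j$-th term therefore gives

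$$1+i(\alpha_k^+-\alpha_k^-)+\epsilon_k,\qquad |\epsilon_k|\le\frac{\alpha_k^++\alpha_k^-}{2^L-1}\le\frac\gamma{127}.$$

In particular, $\zeta(k)\ne0$. Its argument differs from $j\pi/2+\arctan(\alpha_k^+-\alpha_k^-)$ by at most $\arcsin(\gamma/127)<\gamma/40$.

From $k=n$ to $k=n+1$, the number $\alpha_k^+-\alpha_k^-\in[-1,1]$ increases by at least $\gamma/2$. Its arctangent thus increases by an amount between $\gamma/4$ and $\pi/2$. So the argument of $\zeta$ increases, modulo $2\pi$, by some $\Delta\in[\gamma/5,\ \pi/2+1/10]$. Hence

$$\sin(\Delta/2)\ge\frac\gamma{5\pi}>\frac{2^{-L}}{16}\ge\varepsilon.\tag{17}$$

*Step 2: realization.* Use Model I with $\bar\lambda_0=\Lambda$. By (15), $\Lambda t_n\to2^{-n}$ as $\Lambda\to\infty$, for each fixed $n$.

Put $c_j=2^{-(g_1n_1+\dots+g_jn_j)}$, with $c_0=1$. By Lemma-5, we can choose real symmetric $E_1,E_2$ such that

$$e(t)=\sum_{j=0}^Ri^jc_j\Lambda^{k_j}q_j(t).$$

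As $\Lambda\to\infty$,

$$e(t_n)\to\sum_{j=0}^Ri^jc_j2^{-nk_j}=2^{-nk_0}\zeta(n).$$

By (17), we can fix $\Lambda$ so large that $e(t_n)\ne0$ for $1\le n\le\bar n+1$ and the right side of (16) exceeds $\varepsilon$ for $1\le n\le\bar n$.

Apply Lemma-6 with $n'=\bar n+1$ and $w_0\perp w_1$. For small $\eta$, we get $\mathrm{dist}(P_0,P_1)>\varepsilon$ and $s_n>\varepsilon$ for $1\le n\le\bar n$. The theorem follows from (2). ∎

### 6.3. Late steps and ties

The matrix $B$ in Theorem-2 is nearly singular. The factor $m^2$ in (11), however, is not caused by ill-conditioning.

**Theorem-3.** Assume (13). For every $\kappa>1$ and every integer $n_*\ge1$, there are matrices $0\prec A\prec B$ with $\|B\|\,\|B^{-1}\|\le\kappa$, and a starting point, such that $\|V^n-V^{n-1}\|_F\ge1$ for at least $R$ indices $n>n_*$. This holds for any choice of bases, and no tie occurs up to the last of these indices.

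*Proof.* Use Model II with $E_2=0$. Take $\beta$ large enough to ensure the bound on the condition number.

A nonzero $q_E$ is analytic near $0$, so it cannot vanish at all $t_n$ with $n\ge n_*$. Thus evaluation at some $R+1$ of these points is an isomorphism from the space in Lemma-5 onto $\mathbb R^{R+1}$. Let $n'$ be the largest of their indices.

Choose $E_1$ so that $q_{E_1}$ has alternating signs at these points. By adding a small multiple of $I$, for which $q_I=1$, we also ensure that $q_{E_1}(t_n)\ne0$ for $1\le n\le n'$.

For small $\eta$, Lemma-6 shows that the selected eigenvector lies in the first or the second $r\times r$ block, according to the sign of $q_{E_1}(t_n)$. It lies there exactly, because the blocks are uncoupled and its eigenvalue is simple. There are at least $R$ sign changes between consecutive indices in $[n_*,n']$, and each gives $s_n=1$. Now apply (2). ∎

Model II with $\eta=0$ shows why a rule for ties is needed. There, $Q(w,\bar\lambda_n)\in\mathcal P(\bar\lambda_n)$ for every unit vector $w$. Alternating between two orthogonal choices of $w$ gives a sequence in which $\lambda_n$ increases strictly to $\lambda^*$ while $s_n=1$ for all $n$.

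## 7. Conclusion

With nearest choices of subspace and basis, the trace ratio iteration makes $O(m^2\log(2/\varepsilon))$ steps of size at least $\varepsilon\in(0,1]$ on every input with $B\succ0$. For $m\ge6$, $d\le m/2$ and $\varepsilon\le2^{-11}$, both the worst-case number of such steps and the worst-case stopping time are $\Theta(m^2\log(1/\varepsilon))$.

These results concern the movement of the iterates. Passing the stopping test does not guarantee that later steps are small, as Theorems 1 and 3 together show. We have not determined the best constants, or the correct order when $d$ is close to $m$.
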